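# Policies of the Finite-Difference Scheme for Continuous Stochastic Control Problems: a Counterexample and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Munos and Bourgine base Reinforcement Learning (RL) for controlled diffusions on Kushner's Finite-Difference scheme, whose values converge to the value function. We ask whether its optimal policies converge too, in their setting: a bounded smooth domain, $\mathcal C^2$ dynamics, Lipschitz reinforcements, and a uniformly elliptic, diagonally dominant covariance. In every dimension $d\ge3$ we construct a smooth problem with constant covariance in which the optimal policy of the scheme, applied to the diffusion, is asymptotically no better than a uniformly random choice of control. The smallest possible limiting proportion of grid points with a nearly optimal control is exactly $2^{-\lfloor d/3\rfloor}$. The policies are asymptotically optimal if $d\le2$ or if the diagonal dominance is strict. Choosing each control from a block of $2^d$ grid points is asymptotically optimal in every dimension.

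## 1 Introduction to the convergence of policies in the continuous, stochastic case

A value function is learned in order to control a system. We study this last step in the framework of Munos and Bourgine [MB97]. The *state* moves in an open set $O\subset\mathbb R^d$, under a *control* $u(t)\in U$, according to

$$dx=f(x(t),u(t))\,dt+\sigma(x(t),u(t))\,dw. \tag{1}$$

Let $T$ be the exit time from $O$. Given reinforcements $r$ and $R$ and a discount factor $\gamma$, the *functional* and the *value function* are

$$J(x;u(.))=\mathbb E\Big\{\int_0^T\gamma^t r(x(t),u(t))\,dt+\gamma^TR(x(T))\Big\},\qquad V(x)=\sup_{u(.)}J(x;u(.)).$$

In [MB97] this problem is replaced by Kushner's Markov Decision Process (MDP) on a grid of step $\delta$ [Kus90], which the learner then estimates and solves. The theorems there concern values, and the stated motivation is that $V$ determines an optimal feedback. We determine how far the convergence of the scheme extends from values to feedbacks. Throughout, the MDP is known and solved exactly, so none of the failures below is due to estimation.

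Error bounds for the values are well studied, see [BJ07] and [Kry12]. The latter assumes that all second-order weights of the scheme are bounded away from zero. For policies, the closest work we know is that of Dupuis and Szpiro [DS01], who prove convergence of the numerical feedback in the regular regions of a class of deterministic problems. Near-optimality of discrete policies is also known for time discretizations [BGS19], [PY25], and for aggregation of the exact transition kernel over cells that are small relative to the time step [BK23]. These results do not cover Kushner's chain for a nondegenerate diffusion, whose steps are as small as its cells.

The decoupling of odd and even grid points is a classical defect of difference schemes (see [Pat80]). In our example it changes the values by only $O(\delta)$, yet it dictates the policy throughout the interior of the domain.

*Section 2* recalls the scheme and describes the lattice generated by its jumps. *Section 3* states the results, which are proved in *appendices A, B* and *C*.

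## 2 The Finite Difference scheme and its lattice

We keep the hypotheses under which [MB97] states the convergence of the scheme, and call them **(H)**:

- $O$ is bounded with a $\mathcal C^2$ boundary, $U$ is a compact subset of a Euclidean space, and $0<\gamma<1$.
- $f$ and $\sigma$ are $\mathcal C^2$, and $r$ and $R$ are Lipschitz. All are defined for every $x\in\mathbb R^d$.
- The finite sets $U^\delta\subset U$ increase as $\delta\downarrow0$, and their union is dense.
- On $\overline O\times U$, the covariance $a=\sigma\sigma'$ is uniformly positive definite and satisfies

$$a_{ii}-\sum_{j\ne i}|a_{ij}|\ge0\qquad(i=1,\dots,d). \tag{2}$$

Put $\beta=-\ln\gamma$ and $L^uW=\frac12\operatorname{tr}(aD^2W)+f\cdot\nabla W$.

The points of $\delta\mathbb Z^d$ are called *nodes*, and $\Sigma^\delta=\delta\mathbb Z^d\cap O$. Let $\mathcal V$ consist of the vectors $e_i$ and $e_i\pm e_j$ $(i<j)$, with the nonnegative weights

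$$w_{e_i}=a_{ii}-\sum_{j\ne i}|a_{ij}|,\qquad w_{e_i\pm e_j}=a_{ij}^\pm .$$

Thus $a=\sum_v w_vvv'$. Write $D_vW(\xi)=[W(\xi+\delta v)-W(\xi)]/\delta$ and $\Delta_v=(D_v+D_{-v})/\delta$. The scheme replaces $L^u$ by

$$L^u_\delta=\tfrac12\sum_{v\in\mathcal V}w_v\Delta_v+\sum_i\big(f_i^+D_{e_i}+f_i^-D_{-e_i}\big).$$

This operator generates a jump process. Let $1/\tau(\xi,u)$ be its total jump rate and $p(\xi,u,\zeta)$ its jump probabilities. The value $V^\delta$ of the MDP equals $R$ at nodes outside $O$, and on $\Sigma^\delta$ it is the unique solution of

$$V^\delta(\xi)=\max_{u\in U^\delta}\Big[\gamma^{\tau(\xi,u)}\sum_\zeta p(\xi,u,\zeta)V^\delta(\zeta)+\tau(\xi,u)r(\xi,u)\Big]. \tag{3}$$

We use the following known facts (see [Kry80], [Saf88], [Kus90], [FS93]; they are theorems 1 and 2 of [MB97]).

**Theorem 1 (Known results on the values)** *Under (H), $V\in\mathcal C^2(O)\cap\mathcal C(\overline O)$ and $V=R$ on $\partial O$. The gap*

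$$A(x,u)=\beta V(x)-L^uV(x)-r(x,u)$$

*satisfies $\min_{u\in U}A(x,u)=0$ in $O$. Moreover $\max_{\Sigma^\delta}|V^\delta-V|\to0$ as $\delta\downarrow0$.*

A control $u$ is *optimal at $x$* if $A(x,u)=0$. Let $u^\delta(\xi)$ be any maximizer in (3), and set

$$H^\delta(\xi,u)=L^u_\delta V^\delta(\xi)-\beta V^\delta(\xi)+r(\xi,u).$$

Since $\tau=O(\delta^2)$ and $V^\delta$ is bounded, the bracket in (3) equals $V^\delta(\xi)+\tau\gamma^\tau[H^\delta(\xi,u)+O(\delta^2)]$. Hence

$$H^\delta(\xi,u)\le C\delta^2\ \ (u\in U^\delta),\qquad H^\delta(\xi,u^\delta(\xi))\ge-C\delta^2. \tag{4}$$

Here and below, $C$ and $c$ denote positive constants independent of $\delta$.

Now fix a positive definite matrix $a$ satisfying (2). Join the indices $i\neq j$ when $a_{ij}\ne0$. Call a connected component of this graph *tight* if (2) is an equality at each of its indices. Let $I_1,\dots,I_k$ be the tight components, $k=k(a)$ their number, and

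$$s_j(x)=\sum_{i\in I_j}x_i .$$

**Lemma 1** *The vectors $v\in\mathcal V$ with $w_v>0$ generate the lattice*

$$\Lambda(a)=\{n\in\mathbb Z^d:\ s_1(n),\dots,s_k(n)\text{ are even}\},$$

*which contains $2\mathbb Z^d$ and has index $2^k$. Moreover $k\le\lfloor d/3\rfloor$.*

*Proof.* We may treat each component $I$ separately. In the quotient of $\mathbb Z^I$ by the generated lattice, the edges of a spanning tree identify every $e_i$ with $\pm g$, for a single element $g$. If $I$ is not tight, some $e_i$ is a generator of the lattice, and the quotient is trivial.

If $I$ is tight, each remaining edge imposes either nothing or $2g=0$. The quotient is finite because $\sum w_vvv'$ is definite, so it has order two. All generators have an even coordinate sum, which identifies the lattice. Finally, a tight component of size one or two would have zero or one generator respectively, too few for full rank. ∎

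The bound on $k$ is attained by block-diagonal matrices made of an identity block and copies of

$$a_*=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}.$$

This is the covariance of three coordinates that each receive an independent noise and a common noise of the same strength.

## 3 The policy of the scheme applied to the diffusion

A policy on the nodes defines a feedback that is constant on each cell $\xi+\delta[-\frac12,\frac12)^d$. Where the policy is undefined, any control may be used. Equation (1) has a weak solution under such a feedback [Kry80], and our statements hold for every weak solution.

We call $u^\delta$ *asymptotically optimal* if $\sup_O[V-J(\cdot\,;u^\delta)]\to0$. We define its *accuracy* as

$$\lim_{\varepsilon\downarrow0}\ \liminf_{\delta\downarrow0}\ \frac{\#\{\xi\in\Sigma^\delta:\ A(\xi,u^\delta(\xi))\le\varepsilon\}}{\#\Sigma^\delta}.$$

**Theorem 2 (The counterexample)** *Let $0<\gamma<1$, and let $a$ be any positive definite matrix satisfying (2) with $k=k(a)\ge1$. There is a problem satisfying (H), independent of $\delta$, with a smooth convex domain, constant covariance $a$, controls $U=U^\delta=\{0,1\}^k$, a drift depending only on $u$, a smooth $r$, and $R=0$, such that:*

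1. *At every point of $O$, the only optimal control is $u=0$.*
2. *$\max_{\Sigma^\delta}|V^\delta-V|\le C\delta$.*
3. *For every compact $Q\subset O$ and all small enough $\delta$, the maximizer in (3) is unique at each node of $Q$, and*
$$u^\delta_j(\xi)=1\iff s_j(\xi)/\delta\text{ is even}.$$
*The accuracy is $2^{-k}$.*
4. *$J(\cdot\,;u^\delta)$ converges uniformly to the functional $J_{\rm rand}$ of the uniformly random control, obtained by averaging $f$ and $r$ over $U$. One has $J_{\rm rand}<V$ everywhere in $O$.*

**Remark 1** *The mechanism is as follows. Under the control $0$, the chain preserves the parity of $s_j/\delta$. Odd nodes leave the domain one layer further out than even nodes, which is worth $O(\delta)$. At an even node it therefore pays to use a costly drift until the parity changes, which takes a time $O(\delta)$. The diffusion preserves no parity, and pays that cost half of the time.*

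**Remark 2** *Since the maximizer is unique, any RL algorithm whose action values converge to those of (3) eventually selects the same pattern on $Q$. Multilinear interpolation of the policy does not help, because the proof of item 4 uses only that each $u_j^\delta$ tends weakly to $1/2$.*

The next theorem shows that no problem has lower accuracy than the worst of these examples. It allows the covariance to depend on both the state and the control.

**Theorem 3 (The sharp bound)** *Assume (H). Suppose that at each $x\in O$ some optimal control $u$ has $k(a(x,u))\le k$. Then the accuracy of $u^\delta$ is at least $2^{-k}$. If $k=0$, in particular if $d\le2$ or if all inequalities (2) are strict, then $u^\delta$ is asymptotically optimal.*

By lemma 1, the assumption always holds with $k=\lfloor d/3\rfloor$. Together with theorem 2, this shows that **the smallest accuracy among problems satisfying (H) in dimension $d$ is exactly $2^{-\lfloor d/3\rfloor}$.**

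The defect can be removed without changing $V^\delta$ and without any tuning parameter. Call $\xi+\delta\{0,1\}^d$ the *block* of $\xi$.

**Theorem 4 (Convergence of the block policy)** *Assume (H). At each node whose block lies in $O$, choose*

$$\hat u^\delta(\xi)\in\arg\max_{u\in U^\delta}\sum_{\zeta\in\xi+\delta\{0,1\}^d}H^\delta(\zeta,u).$$

*Then $\hat u^\delta$ is asymptotically optimal.*

Theorem 2 needs equality in (2). Also, for their learning algorithm, Munos and Bourgine add the assumption that the drift is bounded from below. For $d\ge4$, appendix A gives counterexamples with $|f|$ bounded away from zero, but some coordinates of $f$ still vanish. Our last result shows what remains when (2) holds with a small margin $\eta$ and the drift is any constant. Here the reinforcements depend on $\delta$.

**Theorem 5 (A lower bound under strict dominance)** *Let $O$ be the unit ball of $\mathbb R^3$. Fix $0<\gamma<1$ and a constant drift $f\in\mathbb R^3$. There is $c>0$ with the following property. For $0<\delta\le c$ and $0\le\eta\le c$, take $U=U^\delta=\{0,1\}$ and $a(u)=a_*+(\eta+u)I$. Then there are $r$ and $R$, bounded by 1 and 1-Lipschitz in $x$, for which*

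$$V(0)-J(0;u^\delta)\ge c\,\frac{\delta}{\eta+\delta}.$$

Thus a guarantee that is uniform over such reinforcements requires $\delta\ll\eta$, although the ellipticity constants stay bounded as $\eta\to0$.

## 4 Conclusion

Under the hypotheses that make the values of Kushner's scheme converge, its policies are asymptotically optimal in dimensions one and two. From dimension three on, they may be right at only a proportion $2^{-\lfloor d/3\rfloor}$ of the nodes, and this proportion is the worst possible. Summing the discrete Hamiltonian over a block before maximizing restores asymptotic optimality. Theorems 3 and 4 give no rate. We leave open the rate of the block policy, and whether the bound of theorem 5 is sharp.

## A Appendix: proof of the counterexample

Throughout, $\delta$ is small. We repeatedly use the discrete maximum principle, which rests on the fact that $L^u_\delta W\ge0$ at a minimum of $W$.

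### A.1 Construction of the problem

Choose $i_j\in I_j$ and put $b_j=-e_{i_j}$, $\partial_j=b_j\cdot\nabla$ and $D_j=D_{b_j}$. Let $f_0$ be any constant vector whose coordinates in the tight components vanish, for instance $f_0=0$. Let $L^0$ be the operator with covariance $a$ and drift $f_0$.

Take a bounded convex domain $O$ with $\mathcal C^\infty$ boundary, and points $z_1,\dots,z_k\in\partial O$, such that the balls $B(z_j,3)$ are disjoint and $O$ coincides with $\{s_j>0\}$ in $B(z_j,3)$. Rounding the edges of a large parallelepiped gives such a domain.

Let $\theta_j\ge0$ be smooth and supported in $B(z_j,1)$, with $\theta_j(z_j)>0$. Define $\kappa_j\in\mathcal C^\infty(\overline O)$ by

$$(L^0-\beta)\kappa_j=1\ \text{ in }O,\qquad\kappa_j=\theta_j\ \text{ on }\partial O. \tag{5}$$

After multiplying $\theta_j$ by a large constant, we have $\kappa_j>0$ in $O$. Indeed, the solution of the homogeneous equation with boundary data $\theta_j$ is at least $c\operatorname{dist}(x,\partial O)$, by the strong maximum principle and Hopf's lemma. The solution with right side 1 and zero boundary data is at least $-C\operatorname{dist}(x,\partial O)$. Extend $\kappa_j$ to a smooth compactly supported function.

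Put $\psi=\sum_js_j\theta_j$. On $\partial O$ each $s_l$ vanishes on the support of $\theta_l$. Also $\partial_js_j=-1$ and $\partial_js_l=0$ for $l\ne j$. Therefore

$$\psi=0\quad\text{and}\quad\partial_j\psi+\kappa_j=0\qquad\text{on }\partial O. \tag{6}$$

Fix $\lambda\in(0,1]$ such that

$$\lambda\sum_{l\ne j}|\partial_l\kappa_j-\partial_j\kappa_l|\le\tfrac14\quad\text{on }\overline O,\text{ for every }j. \tag{7}$$

The problem is

$$f(u)=f_0+\lambda\sum_ju_jb_j,\qquad r(\cdot,u)=\beta\psi-L^u\psi-\lambda\sum_ju_j\kappa_j,\qquad R=0.$$

Itô's formula gives $V=\psi$ and $A(\cdot,u)=\lambda\sum_ju_j\kappa_j$. This proves item 1. Note that $|f(u)|\ge|f_0|$, and that $f_0$ can be nonzero whenever $a$ has a component that is not tight.

We have $L^u_\delta=L^0_\delta+\lambda\sum_ju_jD_j$. Consequently

$$H^\delta(\cdot,u)=H^\delta(\cdot,0)+\lambda\sum_ju_jG_j,\qquad G_j=D_jV^\delta-\partial_j\psi-\kappa_j. \tag{8}$$

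It remains to find the sign of $G_j$, with a margin larger than the $O(\delta^2)$ of (4).

### A.2 Estimation of $|V^\delta-V|$

Let $E=V^\delta-\psi$. As $\psi$ is smooth, $H^\delta(\cdot,u)=(L^u_\delta-\beta)E-A(\cdot,u)+O(\delta)$. By (4),

$$(L^{u^\delta}_\delta-\beta)E\ge-C\delta,\qquad(L^0_\delta-\beta)E\le C\delta\qquad\text{on }\Sigma^\delta. \tag{9}$$

Call *frontier* the set of nodes outside $O$ within $\sqrt2\delta$ of $\Sigma^\delta$. There $E=-\psi$, which is $O(\delta)$ and vanishes outside $\bigcup_jB(z_j,1)$. The maximum principle gives $|E|\le C\delta$, which is item 2.

We need a better bound away from the flat faces. Let $z\in\partial O\setminus\bigcup_jB(z_j,2)$, let $\nu$ be the outer unit normal at $z$, and put

$$h_z(x)=\exp(-\mu)-\exp(-\mu|x-z-\nu|^2).$$

By convexity, $|x-z-\nu|^2\ge1+|x-z|^2$ on $\overline O$. Hence, for large constants $\mu$ and $C_1$ independent of $z$, the function $h=h_z+C_1\delta$ has the following properties:

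- $(L^u_\delta-\beta)h\le-c$ on $\Sigma^\delta$, for every $u$;
- $h\ge0$ on the frontier;
- $h\ge c$ on the part of the frontier in $\bigcup_jB(z_j,1)$.

Comparison with (9) gives $|E|\le C\delta h$. Since $\psi=0$ near $z$, we obtain

$$|V^\delta|\le C\delta^2\quad\text{at all nodes within }3\delta\text{ of }z. \tag{10}$$

### A.3 The control at even nodes

Fix $j$, and call a node *even* or *odd* according to the parity of $s_j/\delta$. Let $S$ be the set of even nodes $\xi$ for which both $\xi$ and $\xi+\delta b_j$ lie in $O$. Let $\partial S$ be the set of the other even nodes within $\sqrt2\delta$ of $S$.

*Boundary values.* We claim that

$$|G_j|\le C\delta\quad\text{on }\partial S. \tag{11}$$

For $\xi\in\partial S$, one of the nodes $\xi$ and $\xi+\delta b_j$ is outside $O$, and both are within $3\delta$ of some $z\in\partial O$. By (6), $G_j(\xi)=D_jV^\delta(\xi)+O(\delta)$. If $z\notin\bigcup_lB(z_l,2)$, the claim follows from (10).

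If $z\in B(z_l,2)$, then both nodes are outside $O$, so that $D_jV^\delta(\xi)=0$. For $l\ne j$, this is because they have the same value of $s_l$. For $l=j$, their values of $s_j/\delta$ are $n$ and $n-1$ with $n$ even, and $n-1\le0$ forces $n\le0$. This proves (11).

*An inequality in the interior.* By (4) and (8),

$$H^\delta(\cdot,0)+\lambda\sum_lG_l^+=O(\delta^2)\quad\text{on }\Sigma^\delta.$$

We apply $D_j$ to this relation at a node $\xi\in S$. The operators have constant coefficients and commute, so (5) gives

$$D_jH^\delta(\cdot,0)=(L^0_\delta-\beta)D_jV^\delta-D_j(L^0-\beta)\psi=(L^0_\delta-\beta)G_j+1+O(\delta).$$

For $l=j$ we use $D_j(G_j^+)\ge-G_j^+/\delta$. For $l\ne j$, let $\chi_l(\xi)$ be the indicator of $G_l(\xi)>0$. By convexity of the positive part,

$$D_j(G_l^+)\ge\chi_lD_jG_l=\chi_l\big(D_lG_j+\partial_l\kappa_j-\partial_j\kappa_l+O(\delta)\big).$$

Put $M=L^0_\delta+\lambda\sum_{l\ne j}\chi_lD_l$. Using (7) and $\lambda\le1$, we get

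$$MG_j\le-\tfrac12+\beta G_j+G_j^+/\delta\quad\text{on }S. \tag{12}$$

The operator $M$ generates a jump process. By lemma 1 and the choice of $f_0$, its jumps preserve the parity of $s_j/\delta$. They therefore lead from $S$ into $S\cup\partial S$.

*Comparison.* Let $Q\subset O$ be compact. Take a smooth $\phi\ge0$ that vanishes on $Q$ and equals a positive constant near $\partial O$. Scale it, independently of $\delta$, so that $|M\phi|\le\frac18$ on $S$.

Suppose that the minimum of $G_j+\phi$ over $S\cup\partial S$ is less than $\delta/8$. By (11), it is attained at a node of $S$. At this node $G_j<\delta/8$ and $M(G_j+\phi)\ge0$. Then (12) gives

$$-\tfrac18\le MG_j\le-\tfrac12+\tfrac{\beta\delta}8+\tfrac18,$$

which is false for small $\delta$. Hence

$$G_j\ge\delta/8\quad\text{at the even nodes of }Q. \tag{13}$$

By (4) and (8), every maximizer in (3) has $u_j=1$ at these nodes.

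### A.4 The control at odd nodes

Let $\mathcal L=\frac12\sum_vw_v\Delta_v$. Since $|E|\le C\delta$, the first differences of $E$ are bounded. The relation $H^\delta(\cdot,u^\delta)=O(\delta^2)$ then gives $|\mathcal LE|\le C$ on $\Sigma^\delta$. Multiply $E$ by a smooth function compactly supported in $O$ and equal to 1 near $Q$. The product $\tilde E$ satisfies $|\tilde E|\le C\delta$ and $|\mathcal L\tilde E|\le C$ on the whole grid.

Let $P_t$ be the semigroup of $\mathcal L$, and let $w_v>0$. The number of jumps $+\delta v$ before time $t$ is independent of the other jumps and is Poisson with mean $m=tw_v/2\delta^2$. Such a law differs from its unit shift by at most $m^{-1/2}$ in $\ell^1$. Thus $\|D_vP_tW\|_\infty\le Ct^{-1/2}\|W\|_\infty$ for bounded $W$. From

$$\tilde E=P_\delta\tilde E-\int_0^\delta P_t\mathcal L\tilde E\,dt$$

we deduce $|D_v\tilde E|\le C\sqrt\delta$.

Since $2b_j\in\Lambda(a)$, it follows that $|E(\xi+2\delta b_j)-E(\xi)|\le C\delta^{3/2}$ on $Q$. By the definition of $G_j$,

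$$G_j(\xi)+G_j(\xi+\delta b_j)=-2\kappa_j(\xi)+O(\sqrt\delta).$$

If $\xi\in Q$ is odd, the second term on the left is positive, by (13) for a slightly larger compact set. So $G_j(\xi)\le-\min_Q\kappa_j<0$, and every maximizer has $u_j=0$.

This proves the parity pattern. On compact sets, it selects $u=0$ at a limiting proportion $2^{-k}$ of the nodes, and all other controls have a gap bounded away from zero. Item 3 follows.

### A.5 The limit of the functional

By Itô's formula, the loss $\ell^\delta=V-J(\cdot\,;u^\delta)$ equals $\mathbb E\int_0^T\gamma^tA(x(t),u^\delta(x(t)))\,dt$. In particular it is bounded. Fix $p>d$. By the Itô–Krylov formula [Kry80], $\ell^\delta$ is the solution in $W^{2,p}(O)$, zero on $\partial O$, of

$$(L^0-\beta)\ell^\delta+\lambda\sum_ju_j^\delta(x)\,(\partial_j\ell^\delta+\kappa_j)=0.$$

The leading coefficients are constant and the others are uniformly bounded. So this solution exists and is bounded in $W^{2,p}$ independently of $\delta$ [GT01, chapter 9]. Every sequence $\delta\to0$ thus has a subsequence along which $\ell^\delta$ converges weakly in $W^{2,p}$ and strongly in $\mathcal C^1(\overline O)$.

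By item 3, $u^\delta_j\to\frac12$ weak-$*$ in $L^\infty(O)$. The limit therefore solves the same equation with $u_j^\delta$ replaced by $\frac12$. As $f$ and $r$ are affine in $u$, the unique solution of that equation is $V-J_{\rm rand}$. It is positive in $O$ because $\kappa_j>0$. This proves item 4. ∎

## B Appendix: proof of the sharp bound and of the convergence

At a node where $V^\delta-V$ is touched from above by a nearly flat paraboloid, the scheme cannot appreciably overrate any control. We show that most nodes are close to such a contact point. We then propagate this property along the lattice of an optimal control.

### B.1 Contact points

The next lemma adapts Savin's sliding of paraboloids [Sav07]. It is related to Lin's estimate [Lin86] and to the discrete maximum principles of [KT90] and [BD14]. It needs no lower bound on the individual weights $w_v$.

**Lemma 2** *There are constants $N$ and $C_0$, depending only on $d$, the ellipticity constant and the bounds on $a$ and $f$, with the following property. Let $B=B(x_0,6\rho)\subset O$, $N\delta\le\rho\le\frac12$ and $\omega>0$. Let $E$ satisfy $|E|\le\omega\rho^2/8$ at the nodes of $B$, and $L_\delta^{u(\xi)}E(\xi)\ge-\omega$ at the nodes of $B(x_0,5\rho)$, for some policy $u(.)$.*

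*Let $\Gamma_t$ be the set of nodes that minimize $\frac t2|\cdot-y|^2-E$ over the nodes of $B$, for some $y\in B$. Then, for every integer $m\ge1$, at most $C_0m^{-1}(\rho/\delta)^d$ nodes of $B(x_0,\rho)$ are at distance more than $N\delta$ from $\Gamma_{C_0^m\omega}$.*

*Proof.* Write $L_\delta$ for the operator of the policy. A sum of convex paraboloids with vertices in $B$ has its vertex in $B$. Adding one centred at a contact point shows that $\Gamma_t$ increases with $t$. Taking $y=x_0$ and using the bound on $|E|$ shows that $\Gamma_\omega$ meets $B(x_0,\rho)$, provided $N\ge\sqrt d$.

Let $t\ge\omega$, and let $z$ be a node of $B(x_0,\rho)$ with $\ell=\operatorname{dist}(z,\Gamma_t)>N\delta$. Then $\ell\le2\rho\le1$. We claim that, for a constant $C_1>1$,

$$B(z,\ell/2)\text{ contains at least }c(\ell/\delta)^d\text{ nodes of }\Gamma_{C_1t}\setminus\Gamma_t. \tag{14}$$

Choose $\xi_1\in\Gamma_t$ with $|\xi_1-z|=\ell$. Let $g$ be the function that $\xi_1$ minimizes, less its minimum. Then $g\ge0$, $g(\xi_1)=0$, and $L_\delta g\le Ct$ in $B(x_0,5\rho)$. Put

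$$h(x)=\ell^2\big[\exp(-\mu|x-z|^2/\ell^2)-\exp(-4\mu)\big].$$

For a large constant $\mu$, ellipticity gives $L^uh\ge2c$ on the annulus $\ell/8\le|x-z|\le2\ell$, for all $u$. The discretization error is at most $C\delta/\ell$, so $L_\delta h\ge c$ there if $N$ is large. Fix a constant $K$ such that $L_\delta(g-Kth)<0$ on the annulus.

The function $g-Kth$ is negative at $\xi_1$ and nonnegative outside $B(z,2\ell)$. Its minimum cannot lie in the annulus. It is therefore attained at a node $\xi_2\in B(z,\ell/8)$, where $g(\xi_2)\le Kt\ell^2$.

For $y\in B(z,\ell/8)$, let $\xi(y)$ minimize $g+16Kt|\cdot-y|^2$ over the nodes of $B$. The value at $\xi_2$ is at most $2Kt\ell^2$. So $|\xi(y)-y|\le\ell/\sqrt8$, and $\xi(y)\in B(z,\ell/2)$. This node belongs to $\Gamma_{C_1t}$ with $C_1=1+32K$. By the definition of $\ell$, it does not belong to $\Gamma_t$.

Suppose that $\xi(y)=\xi(\bar y)=\xi$. Let $G$ and $\bar G$ be the two minimized functions, less their minima. They are nonnegative, vanish at $\xi$, and satisfy $L_\delta G(\xi),L_\delta\bar G(\xi)\le Ct$. Every jump contributes a nonnegative term to these expressions. With the weights at $(\xi,u(\xi))$, it follows that

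$$\sum_vw_v\,(G+\bar G)(\xi+\delta v)\le Ct\delta^2 .$$

But $G-\bar G$ is affine, vanishes at $\xi$ and has gradient $32Kt(\bar y-y)$. Thus $q=\bar y-y$ satisfies $\sum_vw_v|v\cdot q|\le C\delta$. Since

$$c|q|^2\le\sum_vw_v(v\cdot q)^2\le\sqrt2\,|q|\sum_vw_v|v\cdot q|,$$

we get $|q|\le C\delta$. The fibres of $y\mapsto\xi(y)$ therefore have diameter at most $C\delta$. They cover $B(z,\ell/8)$, which proves (14).

Let $F_t$ be the set of nodes of $B(x_0,\rho)$ at distance more than $N\delta$ from $\Gamma_t$. Among the balls in (14), for $z\in F_t$, choose a disjoint family whose triples cover $F_t$. This gives $\#F_t\le C\,\#(\Gamma_{C_1t}\setminus\Gamma_t)$. Sum over $t=C_1^i\omega$ for $0\le i<m$. As $F_t$ decreases with $t$, we obtain $m\,\#F_{C_1^m\omega}\le C(\rho/\delta)^d$. Take $C_0=\max(C,C_1)$. ∎

### B.2 Almost every block is regular

Let $k$ be as in theorem 3, and fix $\varepsilon>0$. Call a node $\zeta\in\Sigma^\delta$ *faithful* if

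$$H^\delta(\zeta,u)\le-A(\zeta,u)+\varepsilon\quad\text{for all }u\in U.$$

Call a block contained in $O$ *regular* if

- (a) at least $2^{d-k}$ of its nodes are faithful, and
- (b) some $u\in U^\delta$ satisfies $H^\delta(\cdot,u)\ge-\varepsilon$ at all its nodes.

**Lemma 3** *Under the assumptions of theorem 3, the proportion of nodes of $\Sigma^\delta$ whose block is regular tends to 1.*

*Proof.* Fix $x_0\in O$ and $\alpha>0$. We show that, for every small enough $\rho$ and then every small enough $\delta$, at most $\alpha(\rho/\delta)^d$ nodes of $B(x_0,\rho)$ have an irregular block. This suffices: by Vitali's covering theorem, finitely many disjoint balls of this kind cover $O$ up to a set of measure $\alpha$.

Let $u_0$ be optimal at $x_0$, with a lattice $\Lambda=\Lambda(a(x_0,u_0))$ of index at most $2^k$. Let $\mathcal V_0=\{v:w_v(x_0,u_0)>0\}$. Choose $m$ with $C_0/m\le\alpha/2$. Let $\omega\in(0,1)$ be small enough that $t=C_0^m\omega\le\sqrt\omega$. It will be reduced further at the end. The constants $C$ below may depend on $(x_0,u_0)$, but not on $\omega$, $\rho$ or $\delta$.

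Choose $u_1\in\bigcup_\delta U^\delta$ close to $u_0$. For all small $\rho$, the closure of $B=B(x_0,6\rho)$ lies in $O$, and on $B$

$$A(\cdot,u_1)\le\omega,\qquad w_v(\cdot,u_1)\ge\tfrac12w_v(x_0,u_0)\quad(v\in\mathcal V_0). \tag{15}$$

Let $E=V^\delta-V$. By theorem 1, uniformly on $B\times U$,

$$H^\delta(\xi,u)=L^u_\delta E(\xi)-A(\xi,u)+o(1). \tag{16}$$

*Step 1: the control $u_1$ is nearly maximizing at most nodes.* Take a smooth $\varphi$ with $0\le\varphi\le1$, equal to 1 on $B(x_0,2\rho)$ and supported in $B(x_0,3\rho)$. We claim that

$$\delta^d\sum_\xi\varphi(\xi)\,L^{u_1}_\delta E(\xi)\to0. \tag{17}$$

If $h$ is $\mathcal C^2$ with compact support, then $\Delta_v(h^+)$ is bounded below uniformly in $\delta$, has bounded support, and sums to zero over the grid. So $\delta^d\sum|\Delta_v(h^+)|$ stays bounded. Each $\varphi\,w_v(\cdot,u_1)$ is a linear combination of such functions $h^+$, and each $\varphi f_i^\pm(\cdot,u_1)$ is Lipschitz. Summation by parts therefore bounds the sum in (17) by a multiple of $\max|E|$, which tends to zero.

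For small $\delta$ we have $u_1\in U^\delta$, so $H^\delta(\cdot,u_1)\le C\delta^2$. Together with (15), (16) and (17), this gives

$$\limsup_{\delta\downarrow0}\ \delta^d\sum_\xi\varphi(\xi)\,|H^\delta(\xi,u_1)|\le C\omega\rho^d.$$

Call a node of $B(x_0,2\rho)$ *exceptional* if $|H^\delta(\cdot,u_1)|>\sqrt\omega$ there. For small $\delta$ there are at most $C\sqrt\omega(\rho/\delta)^d$ exceptional nodes. At the other nodes of this ball, (16) gives

$$L^{u_1}_\delta E\ge-2\sqrt\omega. \tag{18}$$

*Step 2: most nodes are near a contact point.* By (4) and (16), $L_\delta^{u^\delta}E\ge-\omega$ in $B$ for small $\delta$. Since $E\to0$ uniformly, lemma 2 applies.

Choose $n$ such that every vector of $\Lambda$ of length at most $N+\sqrt d$ is a sum of at most $n$ vectors of $\pm\mathcal V_0$. Apart from at most $(\alpha/2+C\sqrt\omega)(\rho/\delta)^d$ of them, the nodes $\xi\in B(x_0,\rho)$ have both of the following properties:

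- some $\xi_1\in\Gamma_t$ lies within $N\delta$ of $\xi$;
- no exceptional node lies within $(N+2n+d)\delta$ of $\xi$.

*Step 3: these nodes have regular blocks.* Let $\xi$ be such a node. If $\sqrt\omega\le\varepsilon$, condition (b) holds with $u=u_1$.

Let $P$ be the paraboloid with Hessian $tI$ that touches $E$ from above at $\xi_1$, and put $g=P-E$. Then $g\ge0$ at the nodes of $B$, $g(\xi_1)=0$, and $L^u_\delta P\le Ct\le C\sqrt\omega$ in $B$ for every $u$. By (18), $L^{u_1}_\delta g(\zeta)\le C\sqrt\omega$ at every non-exceptional node $\zeta$ of $B(x_0,2\rho)$. The total jump rate is at most $C/\delta^2$, so (15) implies

$$g(\zeta\pm\delta v)\le C\big(g(\zeta)+\sqrt\omega\,\delta^2\big)\qquad(v\in\mathcal V_0).$$

Iterate this at most $n$ times, starting from $\xi_1$. We find $g(\zeta)\le C\sqrt\omega\,\delta^2$ at every node $\zeta$ of the block of $\xi$ that belongs to $\xi_1+\delta\Lambda$. At such a node, for every $u\in U$,

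$$L^u_\delta E(\zeta)=L^u_\delta P(\zeta)-L^u_\delta g(\zeta)\le C\sqrt\omega+Cg(\zeta)/\delta^2\le C\sqrt\omega .$$

By (16), $\zeta$ is faithful once $C\sqrt\omega\le\varepsilon/2$ and $\delta$ is small. Since $\Lambda\supset2\mathbb Z^d$, a block meets all cosets of $\delta\Lambda$ in the same number of nodes, which is at least $2^{d-k}$. So (a) holds.

Choosing $\omega$ small enough that also $C\sqrt\omega\le\alpha/2$ in step 2 completes the proof. ∎

### B.3 Proof of theorems 3 and 4

At a faithful node, (4) gives $A(\zeta,u^\delta(\zeta))\le\varepsilon+C\delta^2$. Each node belongs to $2^d$ blocks, and each regular block has at least $2^{d-k}$ faithful nodes. By lemma 3, the proportion of faithful nodes is at least $2^{-k}-o(1)$. This proves the bound on the accuracy.

For the block policy, apply lemma 3 with $k=\lfloor d/3\rfloor$. Let $\xi$ have a regular block, and let $\zeta$ be a faithful node of that block. By (b), the maximal sum in theorem 4 is at least $-2^d\varepsilon$. By (4), it is at most $-A(\zeta,\hat u^\delta(\xi))+\varepsilon+C\delta^2$. Therefore

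$$A(\zeta,\hat u^\delta(\xi))\le(2^d+1)\varepsilon+C\delta^2.$$

Let $\bar u^\delta$ denote either $\hat u^\delta$, or $u^\delta$ in the case $k=0$. The function $A$ is uniformly continuous on compact subsets of $O\times U$, and $\varepsilon$ is arbitrary. We have thus shown that $A^\delta(x)=A(x,\bar u^\delta(x))$ tends to zero in measure on $O$.

Let $O_\eta=\{x\in O:\operatorname{dist}(x,\partial O)>\eta\}$, with exit time $T_\eta$. Itô's formula and $V=R$ on $\partial O$ give

$$\begin{aligned}V(x)-J(x;\bar u^\delta)={}&\mathbb E\int_0^{T_\eta}\gamma^tA^\delta(x(t))\,dt\\&+\mathbb E\Big[\gamma^{T_\eta}V(x(T_\eta))-\gamma^TV(x(T))-\int_{T_\eta}^T\gamma^tr\,dt\Big].\end{aligned}$$

Krylov's estimate [Kry80, section 2.2] states that $\mathbb E\int_0^T|g(x(t))|\,dt\le C\|g\|_{L^d(O)}$ for Borel functions $g$. Its constant depends only on $O$, the ellipticity constant and the bounds on the coefficients. As $A^\delta$ is uniformly bounded on $O_\eta$, the first term tends to zero uniformly in $x$, for fixed $\eta$.

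Since $\partial O$ is $\mathcal C^2$, it has exterior tangent balls of a fixed radius. Apply Itô's formula from time $T_\eta$ to the barrier of A.2, built on such a ball at a boundary point nearest to $x(T_\eta)$. This gives $\mathbb E(T-T_\eta)\le C\eta$ for every control, and hence $\mathbb E|x(T)-x(T_\eta)|\le C\sqrt\eta$. By the uniform continuity of $V$, the second term tends to zero with $\eta$, uniformly in $x$ and $\delta$. Let $\delta\to0$ and then $\eta\to0$. ∎

## C Appendix: proof of the lower bound under strict dominance

Here constants depend only on $f$ and $\gamma$. Put

$$\chi(x)=\cos\frac{\pi(x_1+x_2+x_3)}\delta,\qquad\theta=\frac{c_0\,\delta}{\eta+\delta},\qquad W=\theta\delta^2\chi .$$

Call a node, and its cell, *even* if $\chi=1$ at the node and *odd* otherwise.

Under the control $u$, the time step $\tau_u$ is of order $\delta^2$. Only jumps along the axes change the parity, and they have total probability

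$$q_u=\tau_u\Big[\frac{3(\eta+u)}{\delta^2}+\frac{\sum_i|f_i|}\delta\Big].$$

Define $\alpha_u=\theta\delta^2[1-\gamma^{\tau_u}(1-2q_u)]/\tau_u$. Then $0<\alpha_0\le Cc_0\delta$ and $c\theta\le\alpha_1\le C\theta$. Take

$$r(x,0)=\alpha_0(2\chi(x)-1),\qquad r(x,1)=-\alpha_1,\qquad R=W.$$

For a small fixed $c_0$, these functions are bounded by 1 and 1-Lipschitz in $x$.

With $W$ in place of $V^\delta$, the bracket in (3) equals $W+\tau_u[r(\cdot,u)-\alpha_u\chi]$. This is $W-\tau_0\alpha_0(1-\chi)$ for $u=0$, and $W-\tau_1\alpha_1(1+\chi)$ for $u=1$. Hence $V^\delta=W$, and the unique optimal policy of the MDP takes $u=0$ at even nodes and $u=1$ at odd nodes.

We now bound from below the time that the diffusion spends in odd cells. There is a smooth $2\mathbb Z^3$-periodic function $h$ with $\frac12\operatorname{tr}(a_*D^2h)=1$ on all even cells of the unit grid. To obtain it, solve this equation on the torus with right side 1 minus a bump of mean one supported in an odd cell. For small $\eta$ and $\delta$, the function $h_\delta=\delta^2h(\cdot/\delta)$ satisfies

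$$(L^{u^\delta(x)}-\beta)h_\delta\ge\tfrac12-C\,\mathbf 1_{\rm odd}\qquad\text{in }B(0,\tfrac12).$$

Start from the origin, and let $T'$ be the exit time from this ball. The coefficients are bounded, so $\mathbb E\int_0^{T'}\gamma^tdt\ge c$. Since $|h_\delta|\le C\delta^2$, Itô's formula yields

$$\mathbb E\int_0^{T'}\gamma^t\,\mathbf 1_{\rm odd}(x(t))\,dt\ge c$$

for small $\delta$. It follows that $J(0;u^\delta)\le C\delta-c\theta$. The constant control $0$ gives $V(0)\ge-C\delta$. The loss is therefore at least $c\theta-C\delta$, which is at least $c'\delta/(\eta+\delta)$ when $\eta+\delta$ is small. ∎
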